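# On Learning Multicategory Classification with Sample Queries under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a learner that builds its training sample by repeatedly naming one of $M$ pattern classes and receiving a random example of that class. Ratsaby [2003] showed that if the Bayes loss is zero, the subsample proportions can be tuned on-line to minimize an upper bound on the loss. He left the case of a positive Bayes loss open. We ask how many queries are actually needed when the labels are noisy.

We assume known *a priori* probabilities, a fixed noise bound $0<\eta<1/2$, and a classifier class of finite Natarajan dimension which contains the Bayes classifier and fixes one reference pattern per category. For every such class we define a combinatorial quantity $\Phi$, its flower number. For small excess loss $\epsilon$ and failure probability $\delta\le 2^{-M-3}$, the optimal number of queries is $\Phi/\epsilon$, up to subpolynomial factors and an additive $\ln(1/\delta)/\epsilon$. At constant confidence a further factor of about $\sqrt M$ can be saved, and no more. A companion quantity governs proportions fixed in advance. On-line querying beats fixed proportions by a factor $M^{1-o(1)}$ for some classes. On the other hand, for every positive noise bound, not knowing the complexity vector of the Bayes classifier can cost a factor $M^{1-o(1)}$, which is essentially the largest price possible.

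*Key words:* Multicategory classification, Sample queries, Active class selection, Bounded noise, Query complexity

## 1 Statement of the Problem

There are $M\ge2$ pattern classes with known *a priori* probabilities $p_i>0$ and unknown class-conditional distributions $P_i$ on a space $X$ whose points are measurable. Let $P$ be the joint distribution of a pattern $x$ and its label $y$. The loss of a classifier $c$ is $L(c)=P(c(x)\ne y)$.

The learner is given a class $\mathcal H$ of classifiers, which we take to be countable in order to avoid questions of measurability. Its Natarajan dimension $d$ is the largest size of a set $S\subseteq X$ with two labelings $c,c'$, different at every point, such that $\mathcal H$ realizes all $2^{|S|}$ ways of choosing between them [Natarajan, 1989]. We suppose that $1\le d<\infty$.

**Assumption 1** (Bounded noise) *For a fixed and known $0<\eta<1/2$, some $c^*\in\mathcal H$ satisfies $P(y\ne c^*(x)\mid x)\le\eta$ for almost every $x$.*

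Thus $c^*$ is the Bayes classifier, and its loss may be positive. Assumption 1 is in force throughout. The next assumption is used only for lower bounds.

**Assumption 2** (Reference patterns) *There are points $x_1^0,\dots,x_M^0$ with $h(x_i^0)=i$ for all $h\in\mathcal H$ and all $i$.*

A *sample query* names a class $i$ and returns an independent draw from $P_i$. The learner may be randomized, and each query may depend on the earlier answers. It is *$(\epsilon,\delta)$-correct* if, for every $P$ as above, its output $\hat c$ satisfies $L(\hat c)\le L(c^*)+\epsilon$ with probability at least $1-\delta$. The output need not belong to $\mathcal H$.

Let $Q(\epsilon,\delta)$ be the least $n$ such that some $(\epsilon,\delta)$-correct learner always makes at most $n$ queries. Define $Q_{\rm fix}(\epsilon,\delta)$ in the same way for learners whose subsample sizes $m_1,\dots,m_M$ are fixed in advance. Since $n$ examples of every class suffice to simulate $n$ queries,

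$$Q\le Q_{\rm fix}\le MQ. \tag{1}$$

We write *const* for positive constants that depend only on $\eta$. Put $p(B)=\sum_{i\in B}p_i$, $p_{\min}=\min_i p_i$, and

$$\ell=\ln\frac{Md\ln(3/\delta)}{\epsilon\,p_{\min}},\qquad \Lambda=\exp\left(const\sqrt{\ln(dM)}\right),$$

where the constant in $\Lambda$ is sufficiently large. Note that $\Lambda=(dM)^{o(1)}$.

## 2 Learning from Subsamples of Chosen Sizes

Under Assumption 1, passive learning succeeds with about $d/\epsilon$ examples, up to logarithmic factors, cf. Massart & Nédélec [2006], Natarajan [1989]. Ratsaby [1998, 2003] proposed improving on passive learning by sampling the complicated classes more often. In his structure the decision region of class $i$ belongs to a family of VC-dimension $k_i$, and $\mathcal G_k$ denotes the classifiers with complexity vector $k=[k_1,\dots,k_M]$. His algorithm estimates the complexity $k^*$ of the Bayes classifier and steers the sample toward the minimizer of $\sum_i p_i\sqrt{k_i^*\ln m_i/m_i}$. The guarantee is asymptotic, concerns this upper bound, and requires a zero Bayes loss. This leads to the following.

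**Question:** When the Bayes loss is positive, which property of $\mathcal H$ determines the number of sample queries needed? When is on-line querying better than fixed proportions?

### 2.1 Related Models

The protocol is also known as active class selection [Lomasky et al., 2007]. The allocation of a sample among groups has been studied under scaling laws by Rolf et al. [2021], for the worst-group loss by Shekhar et al. [2021], and for costly sources by Harding et al. [2026]. The class-conditional queries of Balcan & Hanneke [2012] are different from ours, since they search an unlabeled set chosen by the learner.

Closest in spirit is the work of Hanashiro et al. [2026]. They show that bounded noise brings a multiplicative penalty in the number of sources when each source must be learned nearly to its own Bayes loss. None of these works determines $Q$ class by class.

The quantity introduced below combines Natarajan's shattering with the star number of Hanneke & Yang [2015], which governs label queries. Our algorithm shrinks a set of candidate classifiers in stages, as in Koltchinskii [2010]. Its analysis uses the theory of partial concepts of Alon et al. [2021] and the counting argument of Littlestone & Warmuth [1986]. The lower bound uses priors with matching moments, as in Raskhodnikova et al. [2009] and Wu & Yang [2016].

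## 3 Querying for examples in the presence of noise

### 3.1 Motivation

This subsection is informal. With noise, deciding between two labels at a point requires examples of both. If class $i$ is needed at $k_i$ such points, we expect an excess loss of about $\sum_i p_ik_i/m_i$. Its minimum subject to $\sum_i m_i=n$ is $(\sum_i\sqrt{p_ik_i})^2/n$.

Now suppose that $\mathcal H$ shatters several sets which call for different classes. Fixed proportions must provide for all of them. An on-line learner may hope to find cheaply the one set on which the Bayes classifier is complicated. Noise can defeat this hope, because a small sample may look the same whether the Bayes classifier is simple or complicated there. For this to happen, $\mathcal H$ must allow any one of the sets to vary while the others stay in a common default state.

### 3.2 Petals, Bouquets and Flowers

**Definition 1** (Petal) *A petal consists of a nonempty finite set $S$, two labelings $c,c'$ of $S$ that differ at every point, and an* owner *$o(x)\in\{c(x),c'(x)\}$ for each $x\in S$. All $2^{|S|}$ choices between $c$ and $c'$ must be realized by $\mathcal H$. If class $i$ owns $k_i$ points, the* weight *of the petal is*

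$$W=\Big(\sum_{i=1}^M\sqrt{p_ik_i}\Big)^2 .$$

**Definition 2** (Bouquet, flower) *A bouquet is a family of petals $(S_t,c_t,c_t',o_t)$ whose sets of owners $B_t$ are pairwise disjoint. It is a flower if, in addition, the $S_t$ are disjoint and every choice between $c_t$ and $c_t'$ on $S_t$ is realized by a member of $\mathcal H$ that equals $c_s$ on $S_s$ for all $s\ne t$.*

*The weight of a family is the sum of the weights of its petals. The* flower number *$\Phi$ and the* bouquet number *$\Psi$ are the largest weights of a flower and of a bouquet, respectively.*

The Cauchy–Schwarz inequality gives $W_t\le p(B_t)|S_t|$, so $\Phi\le\Psi\le d$.

We shall work with partial functions, which take values in $\{0,1,*\}$. A family of them *shatters* a set if it realizes every $0/1$ pattern on that set. A $0/1$ function *completes* $f$ if it agrees with $f$ wherever $f\ne *$.

**Fact** (Alon et al. [2021], quasi-polynomial Sauer lemma) *If a family of partial functions on $N$ points shatters no set of more than $\nu$ points, then there are at most $\exp(const\,\nu\ln^2(2N))$ functions among which every member has a completion.*

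**Lemma 1** *Let $c$ be a labeling of a set $S$ of $n$ points. Suppose that the classifiers in a family $G$ produce at least $2^a$ distinct sets $\{x\in S:h(x)\ne c(x)\}$, where $a>0$. Then there are a subset of at least $a/(const\,\ln^2(2nM))$ points, and a labeling $c'$ of it that differs everywhere from $c$, on which $G$ realizes all choices between $c$ and $c'$.*

See Section A for the proof.

### 3.3 An On-Line Learning Algorithm

Put $\gamma=1-2\eta$. The algorithm maintains a classifier $g$, a set $V\subseteq\mathcal H$ and a radius $\rho$, which are intended to satisfy

$$c^*\in V,\qquad P(g\ne c^*)\le\rho,\qquad P(h\ne g)\le 8\rho\ \text{ for all }h\in V. \tag{2}$$

Each stage first locates a region $D$ where $g$ is often wrong, and then learns the labels on $D$. It uses three families of functions of $(x,y)$, indexed by $h\in V$:

$$a_h=1_{\{y=g(x)\ne h(x)\}},\qquad
b_h=\begin{cases}0& h(x)=g(x)\text{ or }y=g(x),\\ 1& y=h(x)\ne g(x),\\ *&\text{otherwise,}\end{cases}\qquad
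e_h=1_{\{x\in D,\ y=h(x)\}}.$$

**Learning Algorithm LR (Locate and Relabel)**

**Initialization:** $V:=\mathcal H$, $\rho:=1$, and $g$ is any member of $\mathcal H$.

**While** $\rho>\epsilon/9$ **Do:**

1. $\hat P_1:=\text{Estimate}(\{a_h\})$ and $\hat P_2:=\text{Estimate}(\{b_h\})$.
2. Choose $h_1\in V$ maximizing $\hat P_2(b_h=1)-\hat P_1(a_h=1)$. Let $D:=\{h_1\ne g\}$.
3. $\hat P_3:=\text{Estimate}(\{e_h\})$. Choose $h_2\in V$ maximizing $\hat P_3(e_h=1)$.
4. $V:=\{h\in V:\hat P_1(a_h=1)\le\rho\}$. Replace $g$ by $h_2$ on $D$. Let $\rho:=(1-\gamma/2)\rho$.

**Output:** any member of $V$. (If $V$ ever becomes empty, stop and output any member of $\mathcal H$.)

All queries are made by Procedure Estimate, which uses the following operation. Suppose that $v$ labeled points are shattered, and that $k_i$ of them have label $i$. Group the labels that occur into bands $2^z\le k_i/p_i<2^{z+1}$, $z=0,1,\dots$. There are at most $\tau=1+\log_2(v/p_{\min})$ bands. Let $B$ be a band with the most points, and let $T$ consist of $v'=\lceil v/\tau\rceil$ of those points. We call $(T,B)$ a *block*.

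Let $v_0=\lceil\kappa_0(M+\ell+\ln(1/\delta))\rceil$ and $R=\kappa_1\ell^4$. Here $\kappa_0$ and then $\kappa_1$ are chosen sufficiently large, depending only on $\eta$.

**Procedure Estimate**

**Input:** A family $\mathcal F$. Let $A_0:=\{1,\dots,M\}$.

**For** levels $j=0,1,\dots$, as long as $A_j\ne\emptyset$, **Do:**

1. Let $v:=2^jv_0$ and $r:=Rv/\rho$. Query $n_i=\lceil rp_i\rceil$ new examples of each class $i\in A_j$.
2. Let $C:=A_j$. While the new examples with labels in $C$ contain $v$ points shattered by $\mathcal F$, extract a block $(T,B)$ from these points and delete $B$ from $C$.
3. Give mass $p_i/n_i$ to each new example with label $i\in C$. Let $A_{j+1}:=A_j\setminus C$.

**Return Value:** the measure $\hat P$ formed by all these masses.

Thus the sampling rate of a class is doubled exactly when the class takes part in a block.

**Lemma 2** *Let $\mathcal F$ be one of the three families, for any $g$, $D$ and $V\subseteq\mathcal H$.*

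*(a) A shattered set has at most $const\,d^2M$ points.*

*(b) A petal formed from $n$ points of a block $(T,B)$, with their labels as owners, has weight at least $n^2p(B)/(2v)$.*

*(c) Every block contains such a petal with $n\ge v'/(const\,\ln^2(2vM))$.*

The proof is given in Section A. By (a), a call has at most $J=const\,\ell$ levels. Moreover, if $N\le r+M$ is the number of examples drawn at a level, then

$$v'\ge8,\qquad \tau+\ln(2vM)\le const\,\ell,\qquad \ln(4N)\le const\,\ell+\ln\kappa_1, \tag{3}$$

with constants that do not depend on $\kappa_1$.

**Lemma 3** *Let $\xi=\gamma^2\rho/12$. Suppose that $P(f\ne0)\le8\rho$ for all $f\in\mathcal F$, and let $E$ be a set with $P(E)\le8\rho$ fixed before the call. With probability at least $1-const\,J2^Me^{-v_0/2}$ we have $|\hat P(E)-P(E)|\le\xi$ and, for all $f\in\mathcal F$,*

$$\hat P(f=1)\le P(f\ne0)+\xi,\qquad \hat P(f\ne0)\ge P(f=1)-\xi .$$

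**Lemma 4** *Suppose that (2) holds at the start of a stage, and that the conclusion of Lemma 3 holds in its three calls, with $E=\{b_{c^*}=1\}$. Then (2) holds at the end of the stage.*

These two lemmas are proved in Sections B and C. We can now state the main result.

**Theorem 1** *For every class $\mathcal H$ and all $\epsilon,\delta\in(0,1)$,*

$$Q(\epsilon,\delta)\le const\ \ell^{18}\ \frac{\Phi+M+\ln(1/\delta)}{\epsilon}.$$

*The bound is attained by Algorithm LR, stopped if it exceeds this budget. If Assumption 2 holds, $\epsilon\le p_{\min}/(M\Lambda)$ and $\delta\le2^{-M-3}$, then*

$$Q(\epsilon,\delta)\ge\frac{\Phi}{\Lambda\,\epsilon}.$$

**Remark 1** *In the range of the lower bound, the term $M$ is absorbed by $\ln(1/\delta)$. Lemma 6 below shows that the term $\ln(1/\delta)/\epsilon$ is also necessary, up to $\Lambda$, whenever the owners of some flower hold a constant share of the* a priori *probability.*

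**Theorem 2** *Both bounds of Theorem 1 hold with $Q_{\rm fix}$ and $\Psi$ in place of $Q$ and $\Phi$. The lower bound needs Assumption 2 and $\epsilon\le p_{\min}/(M\Lambda)$, but holds for every $\delta\le1/16$.*

For on-line learners the restriction to high confidence cannot be dropped, and the next theorem measures its effect.

**Theorem 3** *Under Assumption 2, for $\epsilon\le p_{\min}/(M\Lambda)$ and every $\delta\le1/16$,*

$$Q(\epsilon,\delta)\ge\frac{\Phi}{2\sqrt M\,\Lambda\,\epsilon}.$$

*Conversely, for integers $M=2u^2$ and $K\ge M$, and $p_i=1/M$, there is a class satisfying Assumption 2 with $d=uK$, $\Phi\ge K\sqrt{M/8}$ and $Q(\epsilon,1/16)\le const\,\ell^3K/\epsilon$.*

We next apply these results to an unknown complexity vector. Let $X$ be countable, let $c_0$ be a classifier whose decision regions are all infinite, and fix a reference pattern in each region. The sets that differ from the $i$th region in at most $k_i$ points, none of them a reference pattern, form a family of VC-dimension $k_i$. Let $\mathcal G_k$ consist of the classifiers whose regions belong to these families.

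**Corollary 1** *(a) For every finite nonempty set $\mathcal K$ of positive complexity vectors, the class $\bigcup_{k\in\mathcal K}\mathcal G_k$ has $\Phi=\Psi$.*

*(b) Let $M$ be even, $p_i=1/M$, $\epsilon=M^{-3}$ and $\delta=1/16$. There is a set $\mathcal K$ such that, as $M\to\infty$, each $\mathcal G_k$ with $k\in\mathcal K$ has $Q_{\rm fix}\le M^{2+o(1)}/\epsilon$, while their union has $Q\ge M^{3-o(1)}/\epsilon$.*

**Remark 2** *For this structure, within the range and precision of Theorems 1 and 2, on-line querying gains nothing over fixed proportions, whatever is known about $k^*$. Part (b) holds for every fixed $\eta>0$. It concerns the worst case at a given sample size, and does not exclude the identification of $k^*$ in the limit for a fixed distribution.*

**Corollary 2** *With $M,p_i,\epsilon,\delta$ as in Corollary 1(b), there is a class with $Q\le M^{2+o(1)}/\epsilon$ and $Q_{\rm fix}\ge M^{3-o(1)}/\epsilon$.*

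Hence the factor $M$ in (1) is essentially attained even with noise. The corollaries are proved in Section D and the theorems in Section E, using the two lemmas of the next section.

## 4 Technical Results

### 4.1 Many blocks force a large flower

The blocks found at a level give a bouquet directly. The point of the next lemma is that they also give a flower, at the cost of logarithmic factors only.

**Lemma 5** *Suppose that (2) holds at the start of a stage. At level $j$ of any of its calls, with conditional probability at least $1-e^{-v}$ given the past,*

$$v\,p(A_{j+1})\le const\,\ell^{13}\,\Phi .$$

PROOF. We may assume that at least one block is extracted. Identify each point of a block with one sample position at which it occurs. Distinct blocks occupy disjoint positions, and their label sets partition $A_{j+1}$.

Say that $h$ *deviates* at an example $(x,y)$ if $h(x)\ne g(x)$. By (2), a fixed $h\in V$ has at most $8r\rho+M\le9Rv$ deviations in expectation. By the Chernoff bound it has more than $18Rv$ with probability at most $e^{-3Rv}$. Put $s=19Rv$.

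Consider first $\mathcal F=\{e_h\}$. All blocks lie in $D$, which is the deviation set of a classifier fixed before the call. With the required probability there are therefore at most $s/v'\le const\,\ell^5$ blocks. Apply Lemma 2 to the block with the largest $p(B)$. This gives a petal, which is itself a flower, of weight at least $v\,p(A_{j+1})/(const\,\ell^{11})$.

Now let $\mathcal F$ be $\{a_h\}$ or $\{b_h\}$, and fix an enumeration of $V$. For a set of at most $v$ positions and a $0/1$ pattern on it, the *witness* is the first $h\in V$ whose function realizes the pattern, if there is one. It depends only on the examples at those positions. There are at most $(2N+1)^v\le e^{Rv}$ choices of positions and pattern. Conditioning on the chosen examples and taking a union bound, we find that with probability at least $1-e^{-v}$ every witness has at most $s$ deviations. We work on this event.

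On its own block, a witness deviates exactly where its pattern equals 1. We remove its deviations on the other blocks in three steps.

*Step 1: equalize the blocks.* Grouping the values $p(B)$ dyadically, retain $q$ blocks with $\pi\le p(B)<2\pi$ for some $\pi$, where $q\pi\ge p(A_{j+1})/(2\tau)$.

*Step 2: thin the blocks.* Put

$$z=\frac{v'}{8\log_2(N+1)},\qquad \theta=\frac{z}{4s}\ge\frac1{const\,\ell^6}.$$

Keep each block independently with probability $\theta$. For a kept block, average over its $2^{v'}$ witnesses the number of deviations on the other kept blocks. The expectation of this average is at most $\theta s=z/4$. Call the block *good* if the average is at most $z/2$.

By Markov's inequality the expected number of good blocks is at least $\theta q/2$. Fix an outcome with $q'\ge\theta q/2$ good blocks, and discard all the others.

*Step 3: fix the remaining deviations and delete them.* At least half of the witnesses of a good block $t$ have at most $z$ deviations on the other good blocks. There are at most $(N+1)^z=2^{v'/8}$ sets of that many positions. Hence there is a family $G_t$ of at least $2^{v'-1-v'/8}$ witnesses whose deviations on the other good blocks form one and the same set $F_t$, with $|F_t|\le z$.

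Delete all positions in $\bigcup_tF_t$. At least $q'/2$ blocks lose at most $2z\le v'/4$ positions each. On what remains of such a block, the number of distinct deviation sets produced by $G_t$ is at least

$$2^{v'-1-v'/8-v'/4}\ge2^{v'/2}.$$

Apply Lemma 1 to $G_t$ with $c=g$. It gives a set of at least $v'/(const\,\ell^2)$ points on which $G_t$ realizes all choices between $g$ and some $c_t'$. As in the proof of Lemma 2, the sample labels are admissible owners.

Every member of $G_t$ equals $g$ at all remaining positions of the other good blocks. In particular, no $x$ belongs to two of the resulting petals. The owner sets are disjoint, so the petals form a flower. By Lemma 2(b) and (3),

$$\Phi\ge\frac{\theta q}{4}\cdot\frac{v\pi}{const\,\ell^6}\ge\frac{v\,p(A_{j+1})}{const\,\ell^{13}}.\qquad\square$$

### 4.2 Hiding a petal in the noise

A point $x$ of a flower *involves* the two classes $c(x)$ and $c'(x)$. The *load* of the flower is the least $\mu$ such that, for every class, the points involving it have at most $\mu$ distinct owners. Clearly $\mu\le M$.

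**Lemma 6** *Let Assumption 2 hold. Consider a flower of weight $W$ and load $\mu$, with set of owners $B$ and at most $u$ owners per petal. Let $\epsilon\le p_{\min}/(\mu\Lambda)$. Suppose either that $\delta\le2^{-u-3}$, or that the flower has a single petal and $\delta\le1/16$. If an $(\epsilon,\delta)$-correct learner with a finite budget always makes at most $n$ queries to the classes in $B$, then*

$$n\ge\frac{W+p(B)\ln(1/\delta)}{\Lambda\,\epsilon}.$$

PROOF. We describe distributions by giving *rates* to labeled points, and take $P_i$ proportional to the rates of the points with label $i$. The pair $(x_i^0,i)$ has rate $p_i$. Each flower point $x$ that we use has a *scale* $w_x>0$ and a *value*

$$U_x\in[0,\eta^2/8]\cup[1/2,1].$$

The pair $(x,o(x))$ has rate $w_xU_x$, and $x$ with its other label has rate $\eta w_x/4$. All remaining rates are zero. Note that $U_x$ affects only the distribution of the owner of $x$.

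The scales of the points involving class $i$ will sum to at most $p_i$. The joint probability of each pair is then between half its rate and its rate. So at every $x$ in use, the less likely of the two labels has at most $\eta$ times the probability of the more likely one. Predicting anything but the more likely label adds at least $\eta w_x/16$ to the loss.

The interval containing $U_x$ decides which label is more likely. Call $x$ *flipped* if it is $c'(x)$. By Definition 2, Assumption 1 holds whenever the flipped points lie in a single petal.

**Claim 1** $n\ge p(B)\ln(1/\delta)/(const\,\epsilon)$.

Use one point $x_i$ owned by each $i\in B$, with scale $w=64\epsilon/\eta$ and a value in $\{\eta^2/8,1\}$. This is allowed because $\mu w\le p_{\min}$. Compare the distribution with no flipped point to the one in which only $x_i$ is flipped. The event $\hat c(x_i)=c(x_i)$ has probability at least $1-\delta$ under the first and at most $\delta$ under the second.

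Only $P_i$ changes, and only through the rate of $x_i$. The two probabilities $\alpha,\alpha'$ of $x_i$ lie in $[\eta^2w/(16p_i),\,w/p_i]$ and are at most $1/2$. The Kullback–Leibler divergence of one query to class $i$ is therefore at most

$$\frac{(\alpha-\alpha')^2}{\alpha'(1-\alpha')}\le const\,\frac{\epsilon}{p_i}.$$

By the chain rule and data processing, this divergence times the expected number of queries to class $i$ under the first distribution is at least $\ln(1/(2.4\delta))$, cf. Kaufmann et al. [2016], Lemma 1. Summing over $i\in B$ proves the claim. $\square$

Now put

$$q=\lceil\sqrt{\ln(10d)}\rceil,\qquad\lambda=e^{-q}/40,\qquad\beta=q^{-1}(16e/\eta^2)^{-q}.$$

**Claim 2** *For each flower point there are two laws $\nu_0,\nu_1$ for its value $U$ such that the point is never flipped under $\nu_0$ and is flipped with probability $\beta$ under $\nu_1$. The two resulting laws of a Poisson$(\lambda U)$ count are within $1/(10d)$ in total variation.*

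Choose $u_1,\dots,u_q$ with spacing $\eta^2/(8q)$ in the interval that does not flip the point, and choose $u_0$ in the other interval. Lagrange interpolation gives numbers $l_j$ with $u_0^a=\sum_jl_ju_j^a$ for $0\le a<q$, and

$$|l_j|\le\frac{(8q/\eta^2)^{q-1}}{(j-1)!\,(q-j)!}\le(16e/\eta^2)^q.$$

Let $\nu_0$ be uniform on $u_1,\dots,u_q$. Let $\nu_1$ give mass $\beta$ to $u_0$ and mass $1/q-\beta l_j\ge0$ to $u_j$. Their moments of order less than $q$ agree, and all their moments lie in $[0,1]$. Expanding the Poisson probabilities in powers of $\lambda U$ bounds the total variation distance by

$$\frac12\sum_{a\ge q}\frac{(2\lambda)^a}{a!}\le(2\lambda)^q\le e^{-q^2}\le\frac1{10d}.\qquad\square$$

*The scales.* For an owner $i$ of petal $t$ put $\omega_i=\sqrt{p_ik_i/W_t}$, so that $\sum_{i\in B_t}\omega_i=1$. Let $\Delta=1024\,\epsilon/(\eta\beta)$, and give each point owned by $i$ the scale $w_i=\Delta\omega_i/k_i$. Each petal then has total scale $\Delta$. The bound on $\epsilon$ ensures that

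$$\mu\Delta\le p_{\min},\qquad \lambda p_{\min}/\Delta\ge8\ln(10M). \tag{4}$$

The first inequality makes the scales admissible.

Call a petal *light* if one of its owners has $w_i>\beta\Delta/128$. In that case $W_t=p_ik_i/\omega_i^2\le(128/\beta)^2p(B_t)$. If the light petals carry at least half of $W$, the lemma follows from Claim 1. Otherwise delete them, which at most halves $W$. In view of Claim 1, it remains to show that $n>\lambda W/(40\Delta)$ for a flower without light petals. Suppose the contrary.

*The samples.* Let every labeled point arrive as an independent Poisson process with its rate, and answer the queries to class $i$ by the successive arrivals with label $i$. Given the values, the answers are i.i.d. from $P_i$.

For an owner $i\in B_t$, the *count* of a point it owns is the number of arrivals of that point with label $i$ up to the cut-off time $\lambda/w_i$. This count is Poisson$(\lambda U_x)$. The expected number of arrivals of $x_i^0$ by the same time is

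$$s_i=\lambda p_i/w_i=\lambda\omega_iW_t/\Delta .$$

*The case $\delta\le2^{-u-3}$.* Draw all values independently from $\nu_0$ and run the learner. Call this the null run. Fix a petal $t$ for which the expected number of queries to $B_t$ is at most $nW_t/W$. Each of the following events has probability at least $0.9$.

1. At most $\frac14\sum_{i\in B_t}s_i$ queries go to $B_t$. This is Markov's inequality.
2. For every $i\in B_t$, at least $s_i/2$ examples arrive before the cut-off. This follows from (4) and the Poisson tail bound $e^{-s_i/8}$.
3. The points of $S_t$ with a nonzero count have total scale at most $\Delta/4$. Indeed, the expectation of this total is at most $\lambda\Delta$.

Let $\hat I$ be the set of $i\in B_t$ that receive at most $s_i/2$ queries. On these events, the learner reads nothing past the cut-off in any class of $\hat I$. Also $\sum_{i\in\hat I}\omega_i\ge1/2$, so the points owned by $\hat I$ with count zero have total scale at least $\Delta/4$.

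We now construct second values $U_x'\sim\nu_1$ for $x\in S_t$ on the same probability space. Independently for each $x$, couple the counts under $\nu_0$ and $\nu_1$ maximally. Given the two counts, draw $U_x$ and $U_x'$ independently, each from its posterior law given its own count. Use the same arrival times before the cut-off whenever the counts agree, and continue the two processes independently afterwards. Since $|S_t|\le d$, Claim 2 gives a fourth event of probability at least $0.9$.

4. The two counts agree at every point of $S_t$.

For $I\subseteq B_t$, let $P^I$ use the second values and processes at the points owned by $I$, and the null ones everywhere else. Run the learner on every $P^I$ with the same internal randomness. For each fixed $I$ it fails with probability at most $\delta$. Hence

$$\mathbf P(\text{the learner fails on }P^{\hat I})\le2^u\delta\le1/8. \tag{5}$$

With probability at least $0.6-\delta\ge1/2$, events 1–4 occur and the null run succeeds. The run on $P^{\hat I}$ then coincides with the null run, and so has the same output $\hat c$. This output differs from $c_t$ on points of total scale at most $16\epsilon/\eta\le\Delta/8$. Thus the points that are owned by $\hat I$, have count zero and satisfy $\hat c=c_t$ have total scale at least $\Delta/8$.

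Given the counts, the $U_x'$ are independent of one another, of the null values and of the null run. A point with count zero is flipped with conditional probability at least $\beta e^{-\lambda}\ge\beta/2$. Let $Y$ be the total scale of the flipped points among those just described. Conditionally,

$$\mathrm EY\ge\beta\Delta/16,\qquad \mathrm{Var}\,Y\le(\beta\Delta/128)\,\mathrm EY. \tag{6}$$

By Chebyshev's inequality, $Y\ge\beta\Delta/32$ with probability at least $1/2$. The excess loss on $P^{\hat I}$ is then at least $\eta Y/16\ge2\epsilon$. So the probability in (5) is at least $1/4$, a contradiction.

*The case of a single petal.* Draw all values from $\nu_1$ and run the learner once. Events 1–3 hold together with probability at least $0.7$. Condition on the arrivals before the cut-offs and on everything the learner reads. On these events no later arrival is read in a class of $\hat I$. The values at the points owned by $\hat I$ therefore remain independent, with their posterior laws given their counts.

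A point with count zero is flipped with probability between $\beta/2$ and $2\beta\le1/2$. Whatever $\hat c$ predicts there, it is wrong with probability at least $\beta/2$. Thus (6) holds for the total scale $Y$ of these errors. The learner fails with probability at least $0.35>\delta$, again a contradiction. $\square$

## 5 Conclusions

Under bounded noise, and in the ranges stated above, the cost of sample queries is governed by two weighted counts of shattered sets. Fixed proportions pay for the heaviest bouquet. An on-line learner that must be highly confident pays for the heaviest flower. On-line querying therefore helps when the classifier class prevents its complicated parts from hiding behind a common default. In the structure of Corollary 1 they can always hide, and estimating the complexity vector brings no worst-case advantage.

Several questions remain. We have not optimized the factors $\ell^{18}$ and $\Lambda$, and we make no claim of computational efficiency. At constant confidence, $\Phi$ leaves a range of $\sqrt M$, and locating every class within it requires a finer parameter. Unbounded noise, and a Bayes classifier outside $\mathcal H$, are not covered.

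## A Proofs of Lemmas 1 and 2

PROOF OF LEMMA 1. On the pairs $(x,y)$ with $x\in S$ and $y\ne c(x)$, associate with $h\in G$ the partial function that equals 1 if $h(x)=y$, equals 0 if $h(x)=c(x)$, and equals $*$ otherwise. Any completion $w$ of it determines the set $\{h\ne c\}$, because $h(x)\ne c(x)$ exactly when $w(x,y)=1$ for some $y$.

Let $\nu$ be the largest size of a shattered set. The Fact gives $2^a\le\exp(const\,\nu\ln^2(2nM))$. A shattered set cannot contain two pairs with the same $x$, since they cannot both have the value 1. Putting $c'(x)=y$ on a largest shattered set proves the lemma. $\square$

PROOF OF LEMMA 2. Let $T$ be shattered, and choose one $h\in V$ for each $0/1$ pattern on $T$. At a point $(x,y)\in T$ these classifiers behave as follows.

- For $\{a_h\}$ we have $y=g(x)$, and the value is 1 exactly when $h(x)\ne g(x)$.
- For $\{b_h\}$ we have $y\ne g(x)$. The value 0 means $h(x)=g(x)$, and the value 1 means $h(x)=y$.
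- For $\{e_h\}$ we have $x\in D$, and the value is 1 exactly when $h(x)=y$.

In each case, two distinct pairs with the same $x$ cannot both have the value 1. So the patterns $x$ in $T$ are distinct.

Put $c(x)=g(x)$ in the first two cases and $c(x)=y$ in the third. The chosen classifiers produce all $2^{|T|}$ sets $\{h\ne c\}$, and $y\in\{c(x),h(x)\}$ whenever $h(x)\ne c(x)$. Lemma 1 therefore gives a petal with at least $|T|/(const\,\ln^2(2|T|M))$ points, in which each $y$ is an admissible owner. This proves (c). Since a petal has at most $d$ points and $\ln^2(2|T|M)\le const\sqrt{|T|M}$, it also proves (a).

For (b), the band $B$ satisfies $2^zp(B)\le v$, so $k_i\le2vp_i/p(B)$ for $i\in B$. If the petal has $k_i'\le k_i$ points with label $i$, then

$$\sum_i\sqrt{p_ik_i'}\ge\sum_{i\in B}k_i'\sqrt{p_i/k_i}\ge n\sqrt{p(B)/(2v)}.\qquad\square$$

## B Proof of Lemma 3

Fix a level, condition on the past, and fix $C\subseteq A_j$. Let $Z$ be the new examples with labels in $C$, and let $P_Z$ be the measure that gives them the masses $p_i/n_i\le1/r$. Its expectation is $P_C$, the restriction of $P$ to labels in $C$.

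Put $\zeta=\xi/J$. Then $r\zeta^2/\rho=Rv\gamma^4/(144J^2)$. By (3), a sufficiently large $\kappa_1$ makes this exceed any prescribed constant multiple of $v\ln^2(4N)$.

Call $Z$ *bad* if it contains no shattered set of $v$ points and yet some $f\in\mathcal F$ satisfies

$$P_Z(f=1)>P_C(f\ne0)+\zeta\quad\text{or}\quad P_Z(f\ne0)<P_C(f=1)-\zeta .$$

Let $Z'$ be an independent copy of $Z$. For a set of probability at most $8\rho$, the variance of its $P_{Z'}$-measure is at most $8\rho/r\le\zeta^2/8$. Given a bad $Z$, the relevant set therefore has $P_{Z'}$-measure within $\zeta/2$ of its $P_C$-measure with probability at least $1/2$. When this happens, every completion $w$ of $f$ satisfies

$$|P_Z(w)-P_{Z'}(w)|>\zeta/2,\qquad\min\{P_Z(w),P_{Z'}(w)\}\le9\rho. \tag{B.1}$$

Condition on the pairs of corresponding examples in $Z$ and $Z'$, and swap each pair independently with probability $1/2$. There are two cases.

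Suppose that the double sample contains a shattered set of $4v$ points, and choose one position for each of them. The number of these positions that fall in $Z$ has mean $2v$, and is a constant plus at most $4v$ independent fair bits. By Hoeffding's inequality it is less than $v$ with probability at most $e^{-v/2}$. If it is at least $v$, then $Z$ is not bad.

In the other case, the Fact supplies at most $\exp(const\,v\ln^2(4N))$ completions on the double sample. For a fixed one, $\Sigma=P_Z(w)+P_{Z'}(w)$ is unchanged by swaps. The event (B.1) implies that the absolute difference is at least $t=\max\{\zeta/2,\Sigma-18\rho\}$. The difference is a sum of independent signs whose squared coefficients total at most $\Sigma/r$. Hence (B.1) has probability at most

$$2\exp\Big(-\frac{rt^2}{2(t+18\rho)}\Big)\le2\exp\Big(-\frac{r\zeta^2}{152\rho}\Big).$$

The union over the completions has probability at most $e^{-v/2}$.

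Consequently $Z$ is bad with probability at most $2e^{-v/2}$. The same argument applies to the family consisting of the single function $1_E$. Take a union bound over all $C$ and all levels. The sets $C$ actually chosen contain no shattered set of $v$ examples, and over the levels they partition the labels. Adding their errors, each at most $\zeta$, completes the proof. $\square$

## C Proof of Lemma 4

Let $D^*=\{g\ne c^*\}$. Assumption 1 gives

$$P(b_{c^*}=1)-P(a_{c^*}=1)\ge\gamma P(D^*).$$

Outside $D^*$ the label $g(x)$ has conditional probability at least $1/2$. Therefore

$$P(b_{h_1}\ne0)-P(a_{h_1}=1)=\mathrm E\big[1_D\,(1-2P(y=g(x)\mid x))\big]\le P(D\cap D^*).$$

By Lemma 3 and the choice of $h_1$, it follows that $P(D\cap D^*)\ge\gamma P(D^*)-4\xi$. Similarly, the choice of $h_2$ gives

$$\gamma P(D\cap\{h_2\ne c^*\})\le P(e_{c^*}=1)-P(e_{h_2}=1)\le2\xi .$$

The updated classifier $g'$ thus satisfies

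$$P(g'\ne c^*)\le(1-\gamma)\rho+4\xi+2\xi/\gamma\le(1-\gamma/2)\rho=\rho'.$$

Since $P(a_{c^*}=1)\le\rho/2$, the classifier $c^*$ stays in $V$. Every $h$ that stays has $P(a_h=1)\le13\rho/12$, and so

$$P(h\ne c^*)\le P(D^*)+2P(a_h=1)\le19\rho/6\le7\rho'.$$

Hence $P(h\ne g')\le8\rho'$. $\square$

## D Proofs of the Corollaries

PROOF OF COROLLARY 1. (a) Take any bouquet. At each point of each petal, choose $c''(x)\in\{c(x),c'(x)\}$ different from $c_0(x)$, taking $c''(x)=o(x)$ if $o(x)\ne c_0(x)$. Then $o(x)\in\{c_0(x),c''(x)\}$.

For each petal, $c''$ is realized in some $\mathcal G_k$ with $k\in\mathcal K$. This class is closed under resetting points to $c_0$, and under permuting the non-reference points within a region of $c_0$. We may therefore move the petals to disjoint sets, where the labelings $c_0$ and $c''$ make them a flower of the same weight.

(b) Let $K=M^3$. For $1\le t\le M/2$, include in $\mathcal K$ the vector with $k_{2t-1}=k_{2t}=K$ and all other entries 1. The union has $d\le K+M$.

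In a petal of $\mathcal G_k$, the points owned by $i$ are shattered by a family of VC-dimension $k_i$. Thus $\Psi\le(\sum_i\sqrt{p_ik_i})^2\le9M^2$, and Theorem 2 gives the upper bound.

For the union, let petal $t$ consist of $K$ non-reference points with default label $2t-1$, alternative label $2t$ and owner $2t$. These petals form a flower of weight $K/2$ with $u=\mu=1$. Lemma 6 gives the lower bound. $\square$

PROOF OF COROLLARY 2. Let $X$ consist of the reference patterns and disjoint sets $X_1,\dots,X_{M/2}$ of $K=M^3$ points each. Points of $X_t$ receive the label $2t-1$ or $2t$. A classifier belongs to $\mathcal H$ if, for some $t$, it uses even labels on all sets before $X_t$ and odd labels on all sets after $X_t$.

Each $X_t$ is a petal with owner $2t$, so $\Psi\ge K/2$.

In a flower, each point can be changed on its own from its label $c(x)$. No member of $\mathcal H$ has an odd label in one set and an even label in a later set. It follows that the flower points with even $c(x)$ lie in a single set, and likewise those with odd $c(x)$. A flower thus has at most $2K$ points and four owners. Hence $d\le2K$ and $\Phi\le8K/M$. For large $M$ we have $\epsilon\le p_{\min}/(M\Lambda)$, and Theorems 1 and 2 apply. $\square$

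## E Proofs of the Theorems

PROOF OF THEOREM 1. Under (2), all three families and the set $\{b_{c^*}=1\}$ satisfy the hypotheses of Lemma 3. There are at most $const\,\ell$ stages, and so at most $const\,\ell^2$ levels in all. By the choice of $v_0$ and induction with Lemma 4, the conclusions of Lemmas 3 and 5 hold throughout with probability at least $1-\delta$. The output $h$ then satisfies

$$L(h)-L(c^*)\le P(h\ne c^*)\le9\rho\le\epsilon .$$

Level 0 of a call makes at most $Rv_0/\rho+M$ queries. By Lemma 5, each later level makes at most $const\,R\,\ell^{13}\Phi/\rho+M$. A call therefore costs at most $const\,\ell^{18}(\Phi+M+\ln(1/\delta))/\rho$. The sum of $1/\rho$ over the stages is at most $const/\epsilon$, which proves the upper bound.

The lower bound is Lemma 6 for a flower of weight $\Phi$, since $u,\mu\le M$. $\square$

PROOF OF THEOREM 2. Modify step 2 of Procedure Estimate to search among all labeled points with labels in $C$, and among all three families for all $g$ and $D$, with $V=\mathcal H$. The sets $A_j$, and hence all subsample sizes, can then be fixed in advance. Lemmas 2–4 remain valid.

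By Lemma 2, the blocks at level $j$ give a bouquet of weight at least $v\,p(A_{j+1})/(const\,\ell^6)$. Using this in place of Lemma 5 proves the upper bound.

For the lower bound, apply Lemma 6 separately to each petal of a bouquet of weight $\Psi$. It gives $\sum_{i\in B_t}m_i\ge W_t/(\Lambda\epsilon)$. The sets $B_t$ are disjoint, so these inequalities add. $\square$

PROOF OF THEOREM 3. Take a flower of weight $\Phi$. Fewer than $\sqrt M$ of its petals have more than $\sqrt M$ owners. If these carry at least half the weight, one of them has weight at least $\Phi/(2\sqrt M)$, and we apply the single-petal case of Lemma 6.

Otherwise, split each of the remaining petals according to owners. The result is a flower with $u=1$. Since $\sum_{i\in B_t}p_ik_i\ge W_t/|B_t|$, its weight is at least $\Phi/(2\sqrt M)$, and Lemma 6 applies again.

For the converse, arrange the classes in $u$ rows of $u$ pairs. Besides the reference patterns, give each pair $K$ points that can carry its two labels, one of which is the default. Let $\mathcal H$ consist of the classifiers that depart from the default within at most one row. Then $d=uK$. The rows form a flower of weight $u^3K/M=K\sqrt{M/8}$.

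To *test a pair at scale $w$*, draw $\lceil\kappa\ell/(Mw)\rceil$ examples of each of its two classes. Flag a point of the pair if its non-default label occurs at least $\kappa\ell/4$ times and more often than its default label.

At any point, the means of the two counts have ratio at most $\eta/(1-\eta)$, in favor of the Bayes label. For a large constant $\kappa$, Chernoff bounds and a union bound show that the following holds with probability at least $0.99$ in all the tests below. No point with a default Bayes label is flagged, and every tested point with a non-default Bayes label and probability at least $w$ is flagged.

Put $\sigma=1+\log_2u$. For each power of two $a\le u$, test $\lceil4u/a\rceil$ independently and uniformly chosen pairs in every row, at scale $\epsilon/(aK\sigma)$. If nothing is flagged, output the default classifier. Otherwise test all pairs of a flagged row at scale $\epsilon/(uK)$, and change the default at the points flagged by these last tests. The total number of queries is at most $const\,\ell^3K/\epsilon$.

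If a row is flagged, it is the row in which $c^*$ departs from the default. The points missed in it have total probability at most $\epsilon$.

It remains to show that a row is flagged when the default classifier has excess loss greater than $\epsilon$. For each pair in the relevant row, take the largest probability of a point with a non-default Bayes label, or zero if there is none. Order these numbers as $\alpha_1\ge\dots\ge\alpha_u$. Then

$$\epsilon/K<\sum_j\alpha_j\le\sum_a a\,\alpha_a,$$

where $a$ runs over the powers of two up to $u$. So $\alpha_a\ge\epsilon/(aK\sigma)$ for some $a$. The tests for that $a$ miss all of the first $a$ pairs with probability at most $e^{-4}$. Since $e^{-4}+0.01<1/16$, the learner is $(\epsilon,1/16)$-correct. $\square$
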